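# Fuzzy order-sorted feature theories: a dichotomy of schemas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order-Sorted Feature (OSF) logic describes objects by record-like terms in which two feature paths may be required to reach the same value. An OSF theory attaches such terms to sorts as recursive definitions, and unification modulo a theory is undecidable in general. We classify this problem under the fuzzy semantics of Milanese and Pasi, which uses the minimum t-norm and crisp coreferences. The classification is by *schema*. A schema makes each feature a total function between two kinds of object, and says whether the feature may occur in a coreference or end one. We give a graph condition on schemas, called tameness. Every theory over a tame schema can be compiled into an algorithm that decides unifiability and computes exact subsumption degrees in time $O(m\,\alpha(m))$, where $m$ is the number of tags in the two terms and the constant depends on the theory. Every other schema has a fixed crisp theory for which both problems are undecidable, even on terms without coreferences.

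## 1. Introduction

OSF logic represents classes of objects by terms built from *sorts*, *features* and *tags*, and combines these terms by unification [1, 2]. Milanese and Pasi [3] gave it a fuzzy semantics, in which one term is subsumed by another to a degree, and showed that the crisp unification algorithm still applies. Over a fixed signature this takes almost linear time. Their stated aim is a fuzzy version of the CEDAR reasoner [4], which normalizes a query against an ontology before answering it.

An ontology contains more than the taxonomy studied in [3]. It also has *sort definitions* and *domain and range declarations*, and the fuzzy reasoner of [5] uses both. With recursive sort definitions, however, even crisp unification is undecidable [6]. This paper asks which declarations allow complete reasoning, and what a query then costs.

**Coreferences and recursion.** Consider three definitions:

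$$
\begin{aligned}
\text{(D1)}\quad &\mathit{duo}\sqsubseteq\top\big(\mathit{directed\_by}\to X(\mathit{spouse}\to Y),\ \mathit{written\_by}\to Y(\mathit{spouse}\to X)\big),\\
\text{(D2)}\quad &\mathit{saga}\sqsubseteq\top\big(\mathit{directed\_by}\to X,\ \mathit{sequel}\to\mathit{saga}(\mathit{directed\_by}\to X)\big),\\
\text{(D3)}\quad &\mathit{director}\sqsubseteq\top\big(\mathit{address}\to Z,\ \mathit{spouse}\to\top(\mathit{address}\to Z)\big).
\end{aligned}
$$

A repeated tag is a *coreference*. In (D2) the coreference passes through *sequel* and ends with *directed_by*. We call the first feature *traversable* and the second *shareable*. A feature that takes no part in coreferences is *opaque*. A schema records these marks together with the domain and range of each feature.

**The dichotomy.** Draw the non-opaque features as a directed graph. There are two obstructions to decidability:

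- a shareable feature lies in a strongly connected component that is not a single cycle;
- one cycle leads to a second cycle containing a shareable feature, and the second leads to a further shareable feature.

Theorem 3.2 shows that there are no others. If neither occurs, every theory over the schema admits complete reasoning, at the same asymptotic cost per query as unification without a theory. If either occurs, some fixed theory over the schema is undecidable.

**Application to fuzzy CEDAR.** Every typed theory has a least permissive schema, which can be read off its definitions and tested in polynomial time. If the test succeeds, the theory can be compiled once into a complete and terminating query normalizer. Definitions may be recursive, and queries may contain arbitrary coreferences. No test that inspects only the schema can accept more theories and still guarantee decidability.

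**Earlier work.** Undecidability of recursive definitions with coreferences is shown in [6, 7], and non-recursive definitions are treated in [8]. The closest work we know concerns typed path equations in databases. Van Bommel and Weddell [9] give decision procedures under a stratification condition, and Buneman, Fan and Weinstein [10] show that types can change the decidability of path constraints. We know of no earlier necessary and sufficient condition on schemas, even in the crisp case.

Our proofs use several established ideas: type elimination [11], procedures that cooperate by exchanging equalities [12], the ultimate periodicity of Horn programs with one function symbol [13], and Post's observation that deterministic computations survive symmetric rewriting [14]. Summarizing a recursive structure by a finitely generated congruence is close to the method of [15] for bidirected pushdown vector addition systems. Here the summaries must also carry sorts, which meet and trigger new equations.

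**Structure of the paper.** Section 2 defines fuzzy OSF theories and Section 3 states the dichotomy. Section 4 reduces degrees to Horn entailment. Sections 5 and 6 treat the two sides of the dichotomy. The proofs are in Appendices A–C.

## 2. Fuzzy OSF theories: syntax and semantics

**Definition 2.1 (Fuzzy taxonomy [3]).** A *fuzzy taxonomy* is a finite set $\mathcal S$ of sorts with a function $\preceq:\mathcal S^2\to[0,1]\cap\mathbb Q$ such that:

- ${\preceq}(s,s)=1$ and ${\preceq}(r,t)\ge\min({\preceq}(r,s),{\preceq}(s,t))$;
- the relation ${\preceq}(s,t)>0$ is a lattice order, with meet $\curlywedge$;
- its least and greatest sorts satisfy ${\preceq}(\bot,s)={\preceq}(s,\top)=1$.

**Definition 2.2 (Schema).** A *schema* consists of finitely many *kinds* and finitely many *features* $f:\kappa\to\kappa'$, each with a domain kind and a range kind. Each feature is marked *opaque*, *traversable* or *shareable*.

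A *path* is a composable sequence of features, written from left to right. The empty path is $\varepsilon$. We identify normal OSF terms with their graphs.

**Definition 2.3 (Term and conformance).** A *term* is a finite rooted directed graph whose nodes, the *tags*, are all reachable from the root. Each tag has a kind and a sort. Edges are labeled by features in accordance with the kinds, and the edges leaving a tag have distinct labels.

A *coreference edge* is an edge on a cycle of the underlying undirected multigraph. A tag is *shared* if at least two edges enter it, or if it is the root and some edge enters it. A term *conforms* to the schema if no coreference edge is opaque and every coreference edge entering a shared tag is shareable.

**Definition 2.4 (Fuzzy OSF theory).** A *theory* $\Theta$ over a schema is a fuzzy taxonomy together with finitely many *definitions* $s\sqsubseteq_\gamma\psi$, where $\gamma\in(0,1]$ is rational and $\psi$ conforms to the schema. We omit $\gamma$ when it is 1.

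**Definition 2.5 (Interpretation and model).** An *interpretation* assigns disjoint, possibly empty, sets to the kinds, and a total function $d\mapsto df$ between the appropriate sets to each feature $f$. It assigns a fuzzy set of elements to each sort, subject to the conditions of [3]:

1. $\top(d)=1$ and $\bot(d)=0$;
2. $\min(s(d),{\preceq}(s,t))\le t(d)$;
3. if $s(d)>0$ and $t(d)>0$, then $(s\curlywedge t)(d)>0$.

A *match* of $\psi$ at $d$ is a map from tags to elements that respects kinds and edges and sends the root to $d$. There is at most one. If it exists, $[\![\psi]\!](d)$ is the least degree to which the image of a tag belongs to the sort of that tag. Otherwise $[\![\psi]\!](d)=0$.

The interpretation is a *model* of $\Theta$ if $\min(s(d),\gamma)\le[\![\psi]\!](d)$ for every definition $s\sqsubseteq_\gamma\psi$ and every $d$ of the root kind of $\psi$.

With one kind and no definitions, this is the semantics of [3].

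**Definition 2.6 (Unifiability and subsumption modulo a theory).** Let $\psi_1,\psi_2$ be terms with the same root kind, not necessarily conforming. They are *unifiable modulo $\Theta$* if both have positive degree at some element of some model. Their *subsumption degree* is

$$
{\preceq}_\Theta(\psi_1,\psi_2)=\sup\{\beta\in[0,1]\mid \min([\![\psi_1]\!](d),\beta)\le[\![\psi_2]\!](d)\text{ for all models and all }d\}.
$$

**Example 2.7 (Subsumption modulo a theory).** Take (D2), and let ${\preceq}(\mathit{trilogy},\mathit{saga})=0.5$ be the only nontrivial subsumption. The term $\mathit{trilogy}(\mathit{directed\_by}\to\mathit{director})$ is subsumed with degree 0.5 by

$$\top(\mathit{sequel}\to\mathit{saga}(\mathit{directed\_by}\to\mathit{director})).$$

If *saga* is replaced by $\top$ in this term, the degree becomes 1, because any positive membership in *saga* enforces the coreference. ▷

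## 3. Tame schemas

The *schema graph* has the kinds as vertices and the non-opaque features as edges. A *component* is a strongly connected component of this graph together with its internal edges. It is *cyclic* if it has an edge.

**Definition 3.1 (Tame schema).** A schema is *tame* if it satisfies two conditions.

- **(T1)** Every component that contains a shareable feature is a single cycle. Such a component is called a *ring*.
- **(T2)** If a ring is reachable from another cyclic component, then every shareable feature whose domain is reachable from the ring belongs to the ring.

Both conditions can be checked in polynomial time. Let $\alpha$ denote the inverse Ackermann function.

**Theorem 3.2 (Dichotomy).**

1. *If a schema is tame, then from every theory $\Theta$ over it one can compute an algorithm that decides unifiability modulo $\Theta$ and computes ${\preceq}_\Theta(\psi_1,\psi_2)$. It runs in time $O(m\,\alpha(m))$, where $m$ is the total number of tags and the constant depends on $\Theta$ and its schema.*
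2. *If a schema is not tame, then there is a fixed theory over it, with six sorts and all degrees in $\{0,1\}$, for which unifiability is undecidable and no algorithm distinguishes subsumption degree 1 from subsumption degree 0. This holds already for terms that are single paths.*

**Example 3.3 (Crossing the boundary).** Take kinds for movies, persons and places, with the evident domains and ranges. Any two of (D1)–(D3) fit a tame schema:

- With (D1) and (D2), the ring *spouse* is reachable from the cycle *sequel*, but nothing shareable follows it.
- With (D1) and (D3), the shareable feature *address* follows the ring, but no cycle precedes it.
- With (D2) and (D3), *spouse* is only traversable, so there is no ring.

A schema that admits all three is not tame. The theorem then gives some undecidable theory over that schema. It makes no claim about these three definitions in particular. ▷

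**Remark.** Tameness does not force tree-like canonical models. Take traversable features $l,r:\kappa\to\kappa$ and shareable features $h:\kappa\to\lambda$ and $b:\lambda\to\lambda$. Require $lh$, $rh$ and $hb$ to agree everywhere. This schema is tame. The model freely generated by one element of kind $\kappa$ is a binary tree in which all nodes of equal depth share their $h$-value. It has every finite complete bipartite graph as a minor.

## 4. From degrees to Horn constraints

**Definition 4.1 (Horn theory).** A *Horn theory* uses kinds, features and finitely many crisp unary predicates called *labels*, one of which is $\mathsf{fail}$. It has finitely many rules of the following forms, each with a specified kind for $x$:

$$
\begin{array}{ll}
\text{(S)}\ \ A_1(x)\wedge\dots\wedge A_n(x)\to B(x)\quad(n\ge0),\qquad&\text{(F)}\ \ A(x)\to B(xf),\\
\text{(U)}\ \ A(xf)\to B(x),&\text{(E)}\ \ A(x)\to xu=xv .
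\end{array}
$$

In (E), the *sides* $u\ne v$ are paths ending in the same kind, the *target*. A *model* interprets features as total functions, satisfies the rules, and leaves $\mathsf{fail}$ empty. The theory is *admissible* if it has no (U) rule, no side contains an opaque feature, and every nonempty side ends with a shareable feature.

For each sort $s$ we use a label $s^+$ for positive membership and a label $s^*$ for membership reaching a threshold. The formula $\psi^+(c)$ says that $\psi$ has a match at $c$ in which every tag of sort $s$ satisfies $s^+$. The formula $\psi^*(c)$ is defined likewise.

**Proposition 4.2 (Reduction to Horn entailment).** *Let $V$ be the set of positive degrees occurring in $\Theta$. One can compute admissible Horn theories $T_\beta$, for $\beta\in V$, such that:*

1. *$\psi_1,\psi_2$ are unifiable modulo $\Theta$ if and only if $T_1\cup\{\psi_1^+(c),\psi_2^+(c)\}$ has a model;*
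2. *${\preceq}_\Theta(\psi_1,\psi_2)$ is the greatest $\beta\in V$ such that $T_\beta\cup\{\psi_1^*(c)\}\models\psi_2^*(c)$, or 0 if there is none.*

## 5. Normalization over tame schemas

We prove an incremental form of Theorem 3.2(1), because incremental procedures can be composed.

**Definition 5.1 (Solver).** A *solver* for a Horn theory $T$ receives, one at a time, constants of specified kinds and *facts* $A(c)$, $cf=d$ and $c=d$. After each input, it fails if $T$ and the facts so far have no model. Otherwise it has reported exactly the entailed labels of the constants, and a spanning forest of the entailed equalities between them. It processes $m$ inputs in total time $O(m\,\alpha(m))$, with a constant depending on $T$.

**Theorem 5.2 (Compilation).** *A solver can be computed for every admissible Horn theory over a tame schema.*

The proof combines five lemmas. In their statements, cycles and components refer to the graph of all features in the language of the theory concerned.

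**Lemma 5.3 (No coreferences).** *A solver can be computed for every Horn theory without (E) rules.*

A cycle that no other cycle precedes can be handled by unfolding the query to a bounded depth.

**Lemma 5.4 (Initial cycles).** *Let $T$ have no (U) rules. Let $H$ be a set of kinds closed under predecessors, in which every cyclic component is a single cycle that no feature leaves for another kind of $H$. One can compute a theory $T'$ such that a solver for $T'$ yields a solver for $T$. The theory $T'$ has no (U) rules, and its (E) rules are those of $T$ with target outside $H$.*

A cycle that follows another cycle can receive constraints from infinitely many elements. If nothing follows it, these constraints have finite summaries.

**Lemma 5.5 (Final cycles).** *Let $Z$ be a union of components, each a single cycle that no feature leaves. A solver can be computed for every Horn theory in which all (E) rules have target in $Z$ and no (U) rule uses a feature with range in $Z$.*

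Away from cycles, a shared value can be replaced by copies that are kept in agreement.

**Lemma 5.6 (Unsharing).** *Suppose that every nonempty side in $T$ ends with a shareable feature, and that the component of $\kappa$ contains no shareable feature. Add a new kind $\nu$, a feature from $\nu$ to itself, and a shareable feature $\mathit{id}:\kappa\to\nu$. One can compute a theory $T'$ such that a solver for $T'$ yields a solver for $T$. It replaces the (E) rules with target $\kappa$ by:*

- *(S) rules, and (F) and (U) rules for features on their sides;*
- *(E) rules whose sides end with shareable features and whose targets are reachable from $\kappa$ but outside its component.*

**Lemma 5.7 (Opaque features).** *Let $T$ have no (U) rules, and let $O$ be a set of features that occur in no (E) rule. Suppose that solvers can be computed for all theories obtained from $T$ by deleting $O$ with its (F) rules and adding (S) rules. Then a solver can be computed for $T$.*

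## 6. Undecidability over the remaining schemas

Both ways of violating tameness produce the same configuration.

**Lemma 6.1 (Two cycles and an exit).** *A schema that is not tame has nonempty paths of non-opaque features*

$$a:\kappa\to\kappa,\qquad x:\kappa\to\lambda,\qquad b:\lambda\to\lambda,\qquad y:\lambda\to\mu$$

*such that $a$ and $x$ begin with different features, $b$ and $y$ begin with different features, $b$ contains a shareable feature, and $y$ ends with one.*

A path $a^ixb^jy$ stores two counters. Coreferences around $x$ change them, a sort at the root tests the first for zero, and a coreference ending with $y$ tests the second. Appendix C derives Theorem 3.2(2) in this way.

## 7. Conclusion

We have determined exactly which schemas allow complete fuzzy OSF reasoning for all their theories. On these schemas, a fixed theory changes the cost of a query by at most a constant factor. On every other schema, some fixed crisp theory is undecidable.

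The compilation is effective, but we have not optimized it, and its constants can be very large. The complexity when the theory is part of the input remains open. So does the position of the boundary under other t-norms, or when negation and disjunction are added.

## Appendix A. Proofs for Section 4: From degrees to Horn constraints

**Proof of Proposition 4.2.** We define $T_\beta$ for every $\beta\in(0,1]$. At every kind it has these (S) rules:

- $\top^*$ holds, $s^*\to s^+$, and $\bot^+\to\mathsf{fail}$;
- $s^+\wedge t^+\to(s\curlywedge t)^+$;
- $s^+\to t^+$ if ${\preceq}(s,t)>0$, and $s^*\to t^*$ if ${\preceq}(s,t)\ge\beta$.

For each definition $s\sqsubseteq_\gamma\psi$ it expresses $s^+(x)\to\psi^+(x)$, and also $s^*(x)\to\psi^*(x)$ if $\gamma\ge\beta$.

To express such an implication by admissible rules, take a fresh label $P_Y$ for each tag $Y$. The premise implies the label of the root, each edge $Y\xrightarrow{f}Z$ gives $P_Y(x)\to P_Z(xf)$, and $P_Y$ implies the required sort label.

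Call a connected piece of the graph of coreference edges a *block*. All other edges are bridges, and they point away from the root. Hence each block has one entry tag $X$, from which all its tags are reachable within the block. Choose a spanning tree of the block directed away from $X$, and let $u_Y$ be the tree path to $Y$. For each remaining edge $Y\xrightarrow{f}Z$ of the block, add

$$P_X(x)\to xu_Yf=xu_Z.$$

The tag $Z$ is shared, so conformance makes this rule admissible. These rules enforce the implication. Conversely, if the implication holds, they are satisfied by interpreting $P_Y$ as the set of images of $Y$.

We now translate models in both directions.

*From fuzzy to Horn.* Given a model of $\Theta$ and $0<\delta\le\beta$, interpret $s^+$ as $\{d\mid s(d)>0\}$ and $s^*$ as $\{d\mid s(d)\ge\delta\}$. By Definition 2.5 this gives a model of $T_\beta$.

*From Horn to fuzzy.* Given a model of $T_\beta$, choose $\eta\in(0,\beta)$ at least as large as every element of $V$ below $\beta$. Put $s(d)=1$ if $s^*(d)$ holds, $s(d)=\eta$ if only $s^+(d)$ holds, and $s(d)=0$ otherwise. Conditions 1 and 3 of Definition 2.5 are immediate. Consider an inequality from condition 2 or from a definition. If its left side is positive, the $+$ rules make its right side at least $\eta$. If its left side exceeds $\eta$, then $s^*(d)$ holds and the degree involved is at least $\beta$, so the $*$ rules make its right side 1. Thus we have a model of $\Theta$.

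Both translations preserve positive membership, which proves (1).

For (2), suppose that the entailment holds at $\beta$. Apply the first translation with $\delta=\min([\![\psi_1]\!](d),\beta)$, whenever this is positive, to obtain $\delta\le[\![\psi_2]\!](d)$. If the entailment fails, the second translation gives an element with $[\![\psi_1]\!](d)=1$ and $[\![\psi_2]\!](d)\le\eta<\beta$. So $\beta$ belongs to the set in Definition 2.6 exactly when the entailment holds. Since $T_\beta$ depends only on the least element of $V$ that is at least $\beta$, (2) follows. ∎

## Appendix B. Proofs for Section 5: Normalization over tame schemas

Every solver below keeps its constants in a union–find structure, in which $O(m)$ operations cost $O(m\,\alpha(m))$ [16]. Each class stores at most one successor per feature, and merging two classes merges their corresponding successors. To *name* a term $cw$ is to create constants and defining facts for its prefixes.

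Each construction creates $O(1)$ constants per input and passes $O(m)$ facts to a fixed number of inner solvers. The time bound is therefore inherited. For correctness, we show that every inference is sound and that, unless the solver fails, there is an *exact model*. This is a model in which the input constants have only the reported labels and equalities.

Conversely, a correct solver that has not failed always has an exact model. One is the *least model*, which consists of the terms $cw$ modulo derivable equality, with their derivable labels.

If $z$ has its kind on a component that is a single cycle, $z+i$ denotes the result of following that cycle for $i$ steps.

**Proof of Lemma 5.3.** A *type* is a kind with a set of labels that is closed under (S) and omits $\mathsf{fail}$. A type $q'$ is an *$f$-successor* of $q$ if their kinds fit $f$, and the (F) and (U) rules for $f$ hold when $x$ has type $q$ and $xf$ has type $q'$. Repeatedly delete any type that has no remaining $f$-successor for some feature $f$ on its kind. Call the survivors *live*.

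Every type realized in a model is live. The live types themselves form a model once successors are chosen. Products of models are models, so the live types of one kind are closed under intersection. Hence a label set contained in a live type is contained in a least one, and every live $q$ has a least live $f$-successor $\delta(q,f)$. Moreover,

$$\text{if }d\text{ carries all labels of }q\text{ in a model, then }df\text{ carries all labels of }\delta(q,f).\tag{1}$$

Indeed, intersecting the type of $df$ with $\delta(q,f)$ gives a live $f$-successor of $q$.

The solver stores a label set for each class and takes unions when classes merge. It applies (F) and (U) along input edges. It enlarges each label set to the least live type containing it, and fails if there is none. These steps are sound. A constant and its incident edges are revisited only when its label set grows, which happens $O(1)$ times.

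For an exact model, take the graph of classes and a disjoint copy of the model of live types. Send each missing $f$-edge of a class of type $q$ to $\delta(q,f)$. ∎

**Proof of Lemma 5.4.** First consider an (E) rule with target in $H$ whose variable lies on a cycle. Up to symmetry it reads $A(x)\to x+i=x+i+p$, with $p>0$. Replace it by rules with fresh labels that place $C_p$ at $x+i$, together with

$$C_p(x)\to C_p(x+1),\qquad C_p(x)\to x+p=x$$

at every kind of the cycle. This does not change the models on the old labels. Let $T'$ be the resulting theory without its (E) rules with target in $H$. We call these the *dropped* rules.

Let $k$ be the number of kinds, $n$ the number of labels, and $\ell\ge1$ a bound on the lengths of sides. Put $D=k+\ell$ and $K=D+k2^n$. Call a term $cw$ of kind in $H$ *near* if $c$ is an input constant and $|w|\le K$. We also call its value near.

Run the solver for $T'$, and name all terms $cw$ of kind in $H$ with $|w|\le K+\ell$. Whenever the premise of a dropped rule is reported at a near term, supply its conclusion as a fact. This is sound. It remains to show that the least model $M$ of $T'$ and the supplied facts satisfies the dropped rules.

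They hold at near elements. Every element of kind in $H$ that is not near has its kind on a cycle. So we need only consider an element $d$ that is not near and carries some $C_p$.

The set $H$ is closed under predecessors, there are no (U) rules, and the (E) rules of $T'$ have targets outside $H$. Thus the part of $M$ in $H$ is determined by the facts, congruence, (S) and (F). Let $M_0$ be the term algebra of this part modulo the supplied equations other than the instances of $C_p(x)\to x+p=x$. Apart from the definitions of names, these equations relate terms of length at most $D$. Hence $M_0$ is the finite graph of classes of such terms, with a free infinite ray attached at each missing edge.

Each connected piece of $M_0$ under $z\mapsto z+1$ has at most one ray. The near elements of that ray form an initial segment of length at least $k2^n$. The element $d$ is the image of a later element of some ray.

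Suppose that an equation $e+p'=e$ was supplied in this piece. Since $e$ is near, $d=e+i$ for some $i$, so $d$ and $e$ lie on one cycle of $M$. The label $C_p$ travels from $d$ to $e$. Hence $e+p=e$ was supplied, and $d+p=d$ follows.

Otherwise the ray is unchanged in $M$. Each of its elements has exactly one predecessor, so the kind and labels of each determine those of the next. The labels of $d$ therefore occur among the first $k2^n$ elements of the ray. An equation $e+p=e$ would have been supplied there, a contradiction. ∎

**Proof of Lemma 5.5.** Call the kinds outside $Z$ *upper*. Split the theory into three parts: $T_{\mathrm{up}}$ contains the rules involving only upper kinds, $T_Z$ contains those involving only kinds in $Z$, and the remaining rules are the *links*.

An *entry path* starts at an upper kind and reaches $Z$ for the first time with its last feature. A link has its premise at an upper element $x$, and its conclusion concerns terms $xw+i$ with $w$ an entry path. Choose $\ell\ge1$ bounding the lengths of these $w$.

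*Summaries.* We use the live types of $T_{\mathrm{up}}$ and their successor function $\delta$. For a live type $q$, let $W_q$ be the set of entry paths of length at most $\ell$ from its kind. Define the family $(\Sigma_q)$ to be the least family of sets of atoms $A(w+i)$ and $w+i=w'+j$, with $w,w'\in W_q$, such that:

- **(a)** $\Sigma_q$ contains the conclusion of every link whose premise is in $q$;
- **(b)** $\Sigma_q$ is closed under the laws of equality and the rules of $T_Z$;
- **(c)** if an atom of $\Sigma_{\delta(q,f)}$ uses only entry paths of length less than $\ell$, then prefixing these paths with $f$ gives an atom of $\Sigma_q$.

By (1) and induction, $\Sigma_q$ holds at every element that carries the labels of $q$ in a model. Call $q$ *dead* if $\mathsf{fail}$ occurs in $\Sigma_{q'}$ for some $q'$ reachable from $q$ by zero or more applications of $\delta$. No element of a model carries the labels of a dead type.

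*Computing the summaries.* We use Büchi's theorem [17]: the monadic second-order theory of $(\mathbb N,<)$ is decidable, and its definable subsets of $\mathbb N$ are effectively ultimately periodic.

For each $q$, keep a finite set $E_q$ of equations, initially those given by (a). Let $\equiv_q$ be the congruence it generates on $W_q\times\mathbb N$. This is the equivalence closure of finitely many relations $\{(w+i+t,\,w'+j+t)\mid t\ge0\}$, so it is definable. The least family of label atoms that satisfies (a), (c), (S) and (F), and is invariant under the relations $\equiv_q$, is a finite tuple of subsets of $\mathbb N$. It is definable as a least fixed point.

We can therefore decide whether (c) or an (E) rule of $T_Z$ demands an equation missing from some $\equiv_q$. If so, we find one by enumeration, add it to $E_q$, and repeat.

To see that this stops, associate with $\equiv_q$ the rational span of the vectors $X^ie_w-X^je_{w'}$ for which $w+i\equiv_q w'+j$. This is a submodule of $\mathbb Q[X]^{W_q}$. It contains such a difference only if the two terms are equivalent, since the coefficients of each of its vectors sum to zero on every class. Each step thus strictly enlarges a submodule of one of finitely many Noetherian modules.

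On termination, all the closure conditions hold and only required atoms have been added. So we have computed $(\Sigma_q)$, and each sequence $i\mapsto\{A\mid A(w+i)\in\Sigma_q\}$ is effectively ultimately periodic.

For each such sequence, extend $T_Z$ by fresh labels that follow its preperiod and period by (F) rules and imply the prescribed labels by (S) rules. A single fresh label at $w$ then generates the whole sequence. Every model expands to this extension, by giving a fresh label to exactly those elements after which its promised labels hold. Thus $\Sigma_q$ can be imposed soundly by $O(1)$ facts. The extended $T_Z$ has a solver by Lemma 5.4 with $H=Z$ and Lemma 5.3.

*The solver.* Run this solver on the constants in $Z$, and the solver of Lemma 5.3 for $T_{\mathrm{up}}$ on the upper constants. For each upper input constant $c$, name $cw$ for all entry paths $w$ of length at most $\ell$. Whenever $c$ receives a new type $q$, fail if $q$ is dead, and otherwise impose $\Sigma_q$ at $c$. This happens $O(1)$ times per constant, and every step is sound.

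*An exact model.* For the upper part, take the graph of classes of input constants. At each missing edge, attach the tree generated by $\delta$. For the part in $Z$, begin with an exact model $N$ for the second solver, and forget its fresh labels. At each upper input constant $c$ of type $q$, the values $cw$ for $w\in W_q$ are already defined in $N$ and satisfy $\Sigma_q$.

We extend this property to the tree nodes in order of depth. Let $d$ of type $q$ have been treated, and let $df$ be a tree node of type $q'=\delta(q,f)$. Let $B$ be the structure of the terms $w+i$, for $w\in W_{q'}$, with the equalities and labels of $\Sigma_{q'}$. It is a model of $T_Z$, because no input constant has a dead type. Let $B_0$ be the substructure generated by the paths of length less than $\ell$. By (c), the assignment $w\mapsto dfw$ defines a homomorphism $\varphi:B_0\to N$.

Add the elements of $B\setminus B_0$ to $N$ with their labels, and extend $\varphi$ by the identity on them. Give each new element $z$ the successor $\varphi(z+1)$. Then $\varphi$ is a homomorphism on all of $B$, and the old part of $N$ is unchanged. The premise of a rule of $T_Z$ at $z$ mentions only the labels of $z$, which are the same as in $B$. Its conclusion transfers along $\varphi$. So $N$ remains a model of $T_Z$.

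For $|w|=\ell$, define $dfw=\varphi(w)$. This sets the last feature of $w$ at a tree node where it had not yet been set, and distinct paths $w$ set distinct edges. Now $\Sigma_{q'}$ holds at $df$.

In the limit all features are total, and the links hold by (a). No label or equality has been added at an input constant, so the model is exact. ∎

**Proof of Lemma 5.6.** Let $W$ consist of $\mathit{id}$ and all nonempty suffixes of sides that start at $\kappa$. Each $w\in W$ ends with a shareable feature, so it ends outside the component of $\kappa$. For the same reason, both sides of a rule with target $\kappa$ are nonempty.

Replace each rule $A(x)\to xu=xv$ with target $\kappa$ by

$$A(x)\to xuw=xvw\quad(w\in W),\qquad A(x)\to\big(B(xu)\leftrightarrow B(xv)\big)\quad(B\text{ a label of }T).$$

To express the second family, use fresh labels $B_z$ for the nonempty suffixes $z$ of $u$ and $v$, and put $B_\varepsilon=B$. Add the (F) and (U) rules $B_{fz}(x)\leftrightarrow B_z(xf)$, and the (S) rules $A\wedge B_u\to B_v$ and $A\wedge B_v\to B_u$. This defines $T'$.

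Run the solver for $T'$, naming $c\,\mathit{id}$ for each input constant $c$ of kind $\kappa$. Whenever two classes of such names merge, supply $c=c'$ for one corresponding constant from each class. Every model of $T$ expands to a model of $T'$ in which $\mathit{id}$ is injective, so this is sound.

Take an exact model for the inner solver. For elements of kind $\kappa$, write $d\approx d'$ if they have the same labels of $T$ and $dw=d'w$ for all $w\in W$. Distinct elements named by input constants have distinct $\mathit{id}$-values, so they are inequivalent. Choose a representative $\rho(d)$ of each class, taking the named element if there is one. Redirect every shareable feature $h$ with range $\kappa$ by sending $d$ to $\rho(dh)$.

The input facts still hold. So do the (S), (F) and (U) rules of $T$, because $\rho$ preserves their labels. No redirected feature lies on a cycle, so a path contains at most one of them.

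If a side contains a redirected feature before its last position, the rest of the side belongs to $W$, and its value is unchanged. Hence the (E) rules with target other than $\kappa$ still hold. For a rule with target $\kappa$, the two sides now have values $\rho(du)$ and $\rho(dv)$. Its replacement ensures $du\approx dv$ whenever $A(d)$ holds, so these values agree. We have an exact model of $T$. ∎

**Proof of Lemma 5.7.** Let $T_0$ be $T$ without $O$ and its (F) rules. For $f\in O$ and a label set $\Gamma$, let $\Gamma_f$ be the set of labels that $\Gamma$ sends along $f$ by (F) rules. If $T_0$ has no model containing an element of the range kind of $f$ with all labels of $\Gamma_f$, add $\bigwedge\Gamma\to\mathsf{fail}$ to $T_0$ at the domain kind of $f$. Repeat until no new rule arises. The tests are decidable by hypothesis, there are finitely many possible rules, and each added rule follows from $T$.

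Run the solver for the final $T_0$. Along input edges with features in $O$, apply the (F) rules and merge the successors of equal constants. This is sound.

Take an exact model for the inner solver, and define the features of $O$ along the input edges. Wherever some $f\in O$ is undefined at an element with label set $\Gamma$, attach a disjoint model of $T_0$ at an element carrying $\Gamma_f$. Such a model exists by the construction of $T_0$. Repeating this indefinitely gives an exact model of $T$. ∎

**Proof of Theorem 5.2.** Call a ring *final* if it is reachable from another cyclic component, and *initial* otherwise. By (T2) and admissibility, a feature leaving a final ring occurs in no (E) rule. By Lemma 5.7, we may delete these features and all opaque features.

Let $H$ be the set of kinds from which an initial ring is reachable. It is closed under predecessors. Its cyclic components are exactly the initial rings, and none of them leads to another component in $H$. Lemma 5.4 removes the (E) rules with target in $H$.

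By (T1), the components outside $H$ and the final rings contain no shareable feature. Apply Lemma 5.6 to their kinds, following a topological order of the components. New targets lie in strictly later components, and never in $H$, so each kind is treated once.

Let $Z$ consist of the final rings and the new kinds $\nu$. All remaining (E) rules have target in $Z$. Every (U) rule was introduced along a path to a kind outside $Z$, and no feature leaves a component of $Z$. So no (U) rule uses a feature with range in $Z$, and Lemma 5.5 applies. ∎

**Proof of Theorem 3.2(1).** Compute solvers for the finitely many theories $T_\beta$ of Proposition 4.2. Unifiability is decided by passing $O(m)$ facts to the solver for $T_1$.

For subsumption at $\beta$, pass the facts of $\psi_1^*(c)$. Choose a spanning tree of $\psi_2$ directed away from its root, and name its paths from $c$. For each other edge of $\psi_2$, name the corresponding successor as well. The entailment holds exactly when the solver fails, or when it reports all the required labels and identifies each of these successors with the tag that its edge enters. This again uses $O(m)$ inputs. ∎

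## Appendix C. Proofs for Section 6: Undecidability over the remaining schemas

**Proof of Lemma 6.1.** Suppose that (T1) fails in a component containing the shareable feature $h$. Some kind $\kappa$ has two distinct outgoing features $f,g$ within this component. Put $\lambda=\kappa$. By strong connectivity, choose a closed path $a=b$ that starts with $f$ and contains $h$, a closed path $x$ that starts with $g$, and a path $y$ that starts with $g$ and ends with $h$.

Otherwise (T2) fails at a ring $R$ reachable from another cyclic component $C$. Choose a path $y$ whose first feature leaves $R$ and whose last feature is shareable, and let $\lambda$ be its starting kind. Choose a path $x$ to $\lambda$ whose first feature leaves $C$, and let $\kappa$ be its starting kind. Let $a$ be a closed path at $\kappa$ within $C$, and let $b$ go once around $R$ from $\lambda$. ∎

**Proof of Theorem 3.2(2).** By [18], there is a deterministic two-counter machine for which it is undecidable, given $N$, whether $C_N=(q_0,N,0)$ reaches the halting configuration $C_h=(q_h,0,0)$. Number its states $0,\dots,p-1$. The state $q_h$ has no instruction.

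Take the paths of Lemma 6.1, and write $b=b_1b_2$ with $b_1$ ending in a shareable feature. Define

$$c(q,i,j)=a^{pi+q}\,x\,b^j\,b_1,\qquad e(q,i,j)=a^{pi+q}\,x\,b^{j+1}\,y.$$

The taxonomy is crisp. It has the chain $\bot<\mathit{root}<\mathit{spine}<\top$ and two further sorts, *start* and *halt*, comparable only with $\bot$ and $\top$.

All definitions have root kind $\kappa$. One says that the $a^p$-value of a *spine* is a *spine*. The others impose the following coreferences.

| Instruction at $q$ | Sort | Coreference |
|---|---|---|
| increment counter 1, go to $q'$ | *spine* | $c(q,0,0)\doteq c(q',1,0)$ |
| increment counter 2, go to $q'$ | *spine* | $c(q,0,0)\doteq c(q',0,1)$ |
| if counter 1 is positive, decrement it and go to $q'$ | *spine* | $c(q,1,0)\doteq c(q',0,0)$ |
| if counter 1 is zero, go to $q''$ | *root* | $c(q,0,0)\doteq c(q'',0,0)$ |
| if counter 2 is positive, decrement it and go to $q'$ | *spine* | $c(q,0,1)\doteq c(q',0,0)$ |
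| if counter 2 is zero, go to $q''$ | *spine* | $e(q,0,0)\doteq e(q'',0,0)$ |

Here $u\doteq v$ is the term formed by the prefixes of $u$ and $v$, all of sort $\top$, with the two end tags identified. Both paths avoid opaque features and end with shareable ones, so the term conforms. Call this theory $\Theta$.

On the paths from $\kappa$, let $\sim$ be the equivalence generated by the replacements

$$a^{pt}uz\ \longleftrightarrow\ a^{pt}vz.$$

Here $u\doteq v$ ranges over the coreferences of $\Theta$, $z$ is any composable path, and $t\ge0$, with $t=0$ for the *root* row. In every model of $\Theta$, equivalent paths agree at any element with positive membership in *root*.

**Claim.** The replacements that apply to $e(C)$ produce exactly the paths $e(C')$ for which $C'$ is an immediate successor or predecessor of the configuration $C$.

Since $a$ and $x$ begin differently, a path has at most one prefix of the form $a^rx$. Suppose that $e(q,i,j)=a^{pt}c(\bar q,\bar\imath,\bar\jmath)z$. Then $q=\bar q$ and $i=t+\bar\imath$. Since $b$ and $y$ begin differently, we also have $\bar\jmath\le j$ and $z=b_2b^{j-\bar\jmath}y$. Replacing $c(\bar q,\bar\imath,\bar\jmath)$ by $c(q',i',j')$ therefore gives

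$$e(q',\ i-\bar\imath+i',\ j-\bar\jmath+j').$$

In each of the first five rows this is precisely a step of the instruction, forwards or backwards. In the *root* row, the condition $t=0$ is the zero test. For the last row, $e(q,i,j)=a^{pt}e(\bar q,0,0)z$ holds exactly when $q=\bar q$, $i=t$, $j=0$ and $z=\varepsilon$. This is the other zero test, and the claim follows.

The machine is deterministic and $C_h$ has no successor. So the property of reaching $C_h$ is preserved by steps in both directions. By the claim, $e(C_N)\sim e(C_h)$ if and only if $C_N$ reaches $C_h$.

Define three terms, each a single path whose unmentioned tags have sort $\top$:

- $\psi_N$ has root sort *root* and the path $e(C_N)$ ending in *start*;
- $\chi$ has the path $e(C_h)$ ending in *halt*;
- $\chi'$ has the path $e(C_h)$ ending in *start*.

Suppose that $C_N$ reaches $C_h$. Then the two paths agree wherever $\psi_N$ has positive degree. Since $\mathit{start}\curlywedge\mathit{halt}=\bot$, the terms $\psi_N$ and $\chi$ are not unifiable. Also ${\preceq}_\Theta(\psi_N,\chi')=1$.

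Suppose that it does not. Take the paths from $\kappa$ modulo $\sim$, with features acting by concatenation. Interpret the sorts crisply by

$$\mathit{root}=\{[\varepsilon]\},\quad \mathit{spine}=\{[a^{pt}]\mid t\ge0\},\quad \mathit{start}=\{[e(C_N)]\},\quad \mathit{halt}=\{[e(C_h)]\}.$$

By the claim, the last three sets are pairwise disjoint. The definitions hold by construction, so this is a model of $\Theta$. At $[\varepsilon]$, the terms $\psi_N$ and $\chi$ have degree 1 and $\chi'$ has degree 0. Thus $\psi_N$ and $\chi$ are unifiable, and ${\preceq}_\Theta(\psi_N,\chi')=0$.

The theory $\Theta$ does not depend on $N$, so both problems are undecidable for it. ∎
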